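# Regional exceedance probabilities at the edge of asymptotic dependence in scale-aware models for spatial extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-aware random scale mixtures have a spatially varying tail parameter, so one model can be asymptotically dependent (AD) at short range in one zone and asymptotically independent in another. We ask how likely it is that the local $T$-year return level is exceeded somewhere in the AD zone. Suppose that the kernels, the tail parameter and the latent process are continuous. Then a path leading from the transition into the AD zone carries at least $\{e^{-1}+o(1)\}\log\log T$ effectively independent sites. We obtain exact asymptotics in every dimension under two further assumptions: the latent field is Gaussian, nonnegatively correlated and locally stationary with variogram exponent $\beta$, and the tail parameter crosses its critical value with nonzero gradient. In the plane, the probability is then asymptotic to $T^{-1}(\log T)^{\max(2/\beta-1,\,1/\beta)}$ times an integral along the transition curve that does not involve the kernels. On a transect with $\beta>1$, the constant $1/e$ is attained. Under the same assumptions, the exceedance set in the AD zone, given that it is nonempty, shrinks to one random point of the transition curve.

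## 1 Introduction

An agency responsible for many structures, each built to its local $T$-year level, needs to know how often at least one of them will be overloaded. The answer depends on the joint tail over a whole region. In this paper, we determine it, to first order in large $T$, for the asymptotically dependent zone of the model of Shi, Zhang, Risser and Shaby (2024). The answer is governed by a thin layer along the edge of that zone.

Let $\{X(s):s\in\mathcal S\}$ be a spatial process, let $q_T(s)$ be the $(1-1/T)$-quantile of $X(s)$, and let $\mathcal E_T=\{s:X(s)>q_T(s)\}$. For two sites $s,t$ and a region $D$, put

$$
\chi_T(s,t)=T\Pr(s,t\in\mathcal E_T),\qquad N_T(D)=T\Pr(\mathcal E_T\cap D\neq\emptyset).
$$

Both quantities depend only on the copula. The pair is asymptotically dependent (AD) if $\chi_T$ has a positive limit, and asymptotically independent (AI) if the limit is zero. For $n$ independent sites, $N_T\to n$, so $N_T(D)$ is an effective number of independent sites in $D$. For a continuous max-stable process on a compact set it converges to a finite areal coefficient (Coles and Tawn, 1996). For a locally stationary Gaussian field it grows like a power of $\log T$ (Pickands, 1969; Piterbarg, 1996).

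Huser and Wadsworth (2019) obtain both dependence classes by multiplying an AI process by a heavy-tailed scalar. Engelke, Opitz and Wadsworth (2019) give a general bivariate theory of such products. Hazra, Huser and Bolin (2021) build the scaling factor from compactly supported kernels, which gives AI at long range. Shi et al. (2024) also let the tail parameter vary:

$$
X(s)=R(s)^{\phi(s)}g(Z(s)).\tag{1}
$$

Here $R$ is a kernel-weighted sum of positive $\alpha$-stable variables. By their Theorem 3, two sites sharing a kernel are AD when $\phi>\alpha$ at both, and AI when $\phi<\alpha$ at one of them. The model therefore has a *transition set* $\Gamma=\{\phi=\alpha\}$, and such a curve appears in their fit to precipitation in the central United States. The model has since been adapted to threshold exceedances (Shi, Zhang and Shaby, 2026) and to domains with barriers (Wang and Shaby, 2026). The tail theory of Shi et al. (2024) holds two sites fixed, so it does not describe a region that reaches $\Gamma$.

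Cotsakis, Di Bernardino and Opitz (2024) and Campbell, Di Bernardino and Opitz (2026) study whole excursion sets. They find that the spatial extent of an event shrinks like $(\log T)^{-1/2}$ for smooth Gaussian fields, and does not shrink for regularly varying scale mixtures. These calculations concern stationary fields, which have no transition set.

We show that the AD zone of (1) behaves like neither of these stationary cases. First, $N_T$ diverges at least as fast as $e^{-1}\log\log T$ on every path leading from $\Gamma$ into the AD zone, for all continuous choices of the kernels, $\phi$ and $Z$ (Theorem 4). This holds even if every pair of sites on the path is AD. Second, for locally stationary Gaussian $Z$ with nonnegative correlations and a nondegenerate crossing of $\alpha$, we find the exact growth of $N_T$, constant included (Theorem 5). It is proportional to a weighted length of $\Gamma$, and it changes form at Matérn smoothness $1/2$. Third, under the same assumptions, we find where the exceedances occur (Corollary 6).

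Our Gaussian estimates use the double-sum method of Pickands and Piterbarg. The closest result of that kind is Theorem 2.2 of Bai, Dębicki, Hashorva and Ji (2018), which treats one-parameter Gaussian processes with a threshold-dependent variance profile. It has the same three-way split into an integral, a Piterbarg constant and a maximum. Here the process is not Gaussian, the profile arises from the marginal standardization, and a continuum of Gaussian levels contributes to the leading term. The last feature produces the iterated logarithm.

## 2 Model

### 2.1 Construction

Let $\mathcal S\subset\mathbb R^d$ be open. In (1), take

$$
R(s)=\sum_{k=1}^K w_k(s)S_k,\qquad g=\Phi/\bar\Phi,
$$

where $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$. The $S_k$ are independent positive stable variables with index $\alpha\in(0,1)$ and location zero. Shi et al. (2024) fit the case $\alpha=1/2$.

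Throughout, $\phi>0$ and $w_k\ge0$ are continuous, and some $w_k$ is positive at each site. The process $Z$ has continuous paths and standard normal margins, and is independent of the $S_k$. The set $\mathcal E_T$ is then open, so $N_T$ takes the same value on a set and on its closure in $\mathcal S$.

Deterministic rescaling of $X(s)$ leaves the copula unchanged. We may therefore assume that $\Pr(S_k>x)\sim x^{-\alpha}$ and $\sum_k w_k(s)^\alpha=1$. Each $R(s)$ then has the law of $S_1$. We write

$$
\varepsilon(s)=\phi(s)/\alpha-1,\qquad L=\log T,\qquad U(s)=\bar\Phi(Z(s)).
$$

The following two assumptions are imposed only where stated.

**(G)** $Z$ is Gaussian, with correlations in $[0,1)$ between distinct sites. For some $\beta\in(0,2]$ and a continuous field of invertible matrices $A(s)$,

$$
\operatorname{Var}\{Z(s+h)-Z(s)\}\sim\|A(s)h\|^\beta,\qquad h\to0,
$$

uniformly for $s$ in compact sets.

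**(T)** $\phi$ is continuously differentiable, and $\nabla\phi\ne0$ on $\Gamma=\{\phi=\alpha\}$.

### 2.2 Univariate distribution near the transition

Put $V(s)=L-\alpha\log R(s)$. This is the part of the log return period that the radial variable leaves for the latent process to supply. Let $\pi_T(s,v)$ be the probability that $s\in\mathcal E_T$ given $V(s)=v$, so that

$$
s\in\mathcal E_T\iff U(s)<\pi_T(s,V(s)).
$$

Proposition 1 of Shi et al. (2024) gives separate marginal tails for $\phi<\alpha$, $\phi=\alpha$ and $\phi>\alpha$. We need an approximation that is uniform across the transition. For $x\in\mathbb R$, let

$$
p_x(u)=\frac{xe^{-xu}}{1-e^{-x}},\qquad p_0(u)=1.
$$

Each $p_x$ is a probability density on $(0,1)$.

**Proposition 1.** *For every $x_0\ge0$ and $\eta>0$, there are $\varepsilon_0\in(0,1)$ and $T_0$ such that*

$$
\left|\frac{\pi_T(s,v)}{e^{-v}L^{-1}p_{L\varepsilon(s)}(v/L)}-1\right|\le\eta
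$$

*whenever $T\ge T_0$, $v\ge0$ and $-x_0/L\le\varepsilon(s)\le\varepsilon_0$.*

**Remark 1.** For $v$ well below $L$, the density of $V(s)$ is close to $e^{v-L}$. Given an exceedance near $\Gamma$, the share $V(s)/L$ therefore has approximate density $p_{L\varepsilon(s)}$. This share is uniform on $\Gamma$, and it concentrates near zero as $L\varepsilon(s)$ grows.

### 2.3 Joint distribution near the transition

We begin with two sites in the layer where $\varepsilon$ is of order $1/L$.

**Proposition 2.** *Assume (G). Let $s_T,t_T\to s_0\in\Gamma$, with $L\varepsilon(s_T)\to x$, $L\varepsilon(t_T)\to x'$ and $L\operatorname{Var}\{Z(s_T)-Z(t_T)\}\to\Delta$, all finite. Then, with $Z_0$ standard normal,*

$$
\chi_T(s_T,t_T)\to\int_0^1\mathbb E\min\left\{p_x(u),\;p_{x'}(u)\,e^{\sqrt{2u\Delta}\,Z_0-u\Delta}\right\}du .
$$

**Remark 2.** For $x=x'$, the limit belongs to a max-mixture of Hüsler–Reiss distributions, a family studied by Engelke, Kabluchko and Schlather (2015). For $\Delta=0$, it is the overlap $\int_0^1\min(p_x,p_{x'})$, which tends to $3/4$ when $x'=2x\to\infty$. Thus doubling $\varepsilon$ loses a fixed share of the joint exceedances, even when the two latent values are indistinguishable. The two sites respond to radial values of different sizes.

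Away from $\Gamma$, regions behave as they do in stationary models.

**Proposition 3.** *Assume (G), and let $D\subset\mathcal S$ be compact.*

*(a) If $\phi>\alpha$ on $D$, then $N_T(D)=O(1)$.*

*(b) If $\phi<\alpha$ on $D$ and $D$ has nonempty interior, then $N_T(D)\asymp L^{d/\beta}$.*

The next theorem shows that part (a) never extends up to $\Gamma$. It needs neither (G) nor (T).

**Theorem 4.** *Let $\gamma:[0,1]\to\mathcal S$ be continuous, with $\phi(\gamma(0))=\alpha$ and $\phi(\gamma(t))>\alpha$ for $t>0$. Then*

$$
\liminf_{T\to\infty}\frac{N_T\{\gamma((0,1])\}}{\log\log T}\ge\frac1e .
$$

The exact asymptotics require some notation. For $x\ge0$ and $0<u\le1$, define

$$
f_u(x)=\frac{xe^{-x}}{1-e^{-x/u}},\qquad f_u(0)=u,\qquad f_0(x)=xe^{-x}.
$$

Let $\xi(h)=\sqrt2\,W(h)-\|h\|^\beta$, where $W$ is the continuous centered Gaussian field with $W(0)=0$ and $\operatorname{Var}\{W(h)-W(h')\}=\|h-h'\|^\beta$. The Pickands constants

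$$
H_j=\lim_{n\to\infty}n^{-j}\,\mathbb E\max_{h\in[0,n]^j}e^{\xi(h)},\qquad H_0=1,
$$

exist and lie in $(0,\infty)$ (Piterbarg, 1996). For $\lambda>0$, put

$$
\mathcal K(u,\lambda)=
\begin{cases}
H_d\,\lambda^{-1}\displaystyle\int_0^\infty f_u(x)\,dx,&\beta<1,\\[8pt]
\displaystyle\lim_{n\to\infty}n^{1-d}\,\mathbb E\max_{h\in[0,n]^d}f_u(\lambda h_1)e^{\xi(h)},&\beta=1,\\[8pt]
H_{d-1}\displaystyle\max_{x\ge0}f_u(x),&\beta>1.
\end{cases}
$$

Appendix A.5 shows that $\mathcal K$ is well defined, positive and continuous.

Distances are measured in the local norm $h\mapsto\|A(s)h\|$. The slope of $\varepsilon$ in this norm is $\lambda(s)=\|A(s)^{-\mathsf T}\nabla\varepsilon(s)\|$. Let $\sigma$ be the induced surface measure on $\Gamma$. It is the length element $\|A(s)\,ds\|$ when $d=2$, and counting measure when $d=1$.

**Theorem 5.** *Assume (G) and (T). Let $D\subset\mathcal S$ be compact, with $\sigma(\Gamma\cap\partial D)=0<\sigma(\Gamma\cap D)$. Put $D^+=D\cap\{\phi>\alpha\}$ and*

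$$
\kappa=\max\left\{\frac d\beta-1,\ \frac{d-1}\beta\right\}.
$$

*Then, as $T\to\infty$,*

$$
N_T(D^+)\sim r_T\int_{\Gamma\cap D}\mathcal C(\lambda(s))\,\sigma(ds),
$$

*with the following rate and constant.*

*(a) If $d\ge2$ or $\beta<1$, so that $\kappa>0$, then*

$$
r_T=(\log T)^\kappa,\qquad \mathcal C(\lambda)=\int_0^1u^{\kappa-1}\mathcal K(u,\lambda)\,du.
$$

*(b) If $d=1$ and $\beta\ge1$, so that $\kappa=0$, then*

$$
r_T=\log\log T,\qquad \mathcal C(\lambda)=\mathcal K(0,\lambda).
$$

*In particular, $\mathcal C(\lambda)=1/e$ when $d=1$ and $\beta>1$.*

**Remark 3.** Neither the kernels nor the volume of the AD zone enter the leading term. When $\beta>1$, the slope of $\phi$ drops out too, and $N_T(D^+)/r_T$ converges to a constant multiple of $\sigma(\Gamma\cap D)$. The three forms of $\mathcal K$ come from comparing the width $L^{-1}$ of the layer with the diameter $L^{-1/\beta}$ of a Gaussian peak.

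Write $\mathcal M(ds)=\mathcal C(\lambda(s))\,\sigma(ds)$, a measure carried by $\Gamma$.

**Corollary 6.** *Under the assumptions of Theorem 5, condition on $\mathcal E_T\cap D^+\ne\emptyset$. Let $s_T$ be any measurably chosen point of this set.*

*(a) The diameter of $\mathcal E_T\cap D^+$ tends to zero in probability, and the law of $s_T$ converges to $\mathcal M(\cdot\cap D)/\mathcal M(D)$.*

*(b) If $\kappa>0$, then $(\log T)\operatorname{dist}(s_T,\Gamma)$ is bounded in probability.*

*(c) If $\kappa=0$, then $-\log\operatorname{dist}(s_T,\Gamma)/\log\log T$ converges in law to the uniform distribution on $(0,1)$.*

### 2.4 Examples

**Example 1 (Matérn latent field in the plane).** Take the nonstationary Matérn covariance used by Shi et al. (2024), with a smooth positive range function $\rho(s)$ and smoothness $\nu\ne1$. Then (G) holds with $\beta=\min(2\nu,2)$. Under the remaining assumptions of Proposition 3 and Theorem 5, $N_T$ has the following orders.

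| Smoothness | Compact disc in the AI zone | AD zone reaching $\Gamma$ | Compact disc in the AD zone |
|---|---|---|---|
| $\nu\le1/2$ | $L^{1/\nu}$ | $L^{1/\nu-1}$ | $1$ |
| $1/2\le\nu<1$ | $L^{1/\nu}$ | $L^{1/(2\nu)}$ | $1$ |
| $\nu>1$ | $L$ | $L^{1/2}$ | $1$ |

Their simulations use $\alpha=\nu=1/2$, which is the borderline case $\beta=1$. Here $A(s)$ is $2\rho(s)^{-1/2}$ times the identity. With $dl$ denoting Euclidean arc length,

$$
\Pr(\mathcal E_T\cap D^+\ne\emptyset)\sim\frac{2\log T}{T}\int_{\Gamma\cap D}\rho^{-1/2}\,\mathcal C\big(\rho^{1/2}\|\nabla\phi\|\big)\,dl .
$$

**Example 2 (A transect).** Restrict the same model to a segment that meets $\Gamma$ at exactly $j\ge1$ points, all interior and transversal. If $\beta>1$, the AD part of the segment has

$$
N_T\sim\frac je\log\log T,
$$

whatever the range, the kernels and the slopes of $\phi$. Taking $j=1$ shows that Theorem 4 is sharp.

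## 3 Discussion

Pairwise AD in model (1) does not give the AD zone a finite areal extremal coefficient. The functional regular variation that justifies generalized Pareto processes (Ferreira and de Haan, 2014) requires $N_T$ to have a finite limit. By Theorem 4, it fails on any set containing a path from $\Gamma$ into the AD zone. Other continuous kernels, a steeper continuous $\phi$ or another continuous latent process cannot restore it.

The model does generate widespread events in the AD zone, with probability of order $1/T$. Under (G) and (T), however, they form a vanishing fraction of the years in which that zone has an exceedance. By Corollary 6, the typical exceedance is a small event at its edge.

The layer is wide at practical return periods. The posterior mean knot values of $\phi$ in Table 2 of Shi et al. (2024) range from $0.305$ to $0.619$. At $T=100$, they give values of $L\varepsilon$ between about $-1.8$ and $1.1$, which is the scaling of Proposition 2.

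Our results are first-order limits on logarithmic scales, and we do not claim that they are numerically accurate at such $T$. They concern a continuum of sites, since $N_T$ is bounded on a fixed finite network. Theorem 5 does not cover a nugget, a vanishing gradient of $\phi$ on $\Gamma$, or Matérn smoothness exactly one.

## Appendix A: Technical proofs

The positive constants $c$ and $C$ may change from line to line.

### A.1 Reduction to a single radial variable

The density of $S_1$ is a convergent series $\sum_{j\ge1}c_jx^{-j\alpha-1}$, and it vanishes faster than any power at zero (Zolotarev, 1986, Chapter 2). With our normalization, the density $b$ of $S_1^{-\alpha}$ is therefore bounded and satisfies $b(y)=1+O(y)$.

Write $\theta=1+\varepsilon(s)$, and define $m=m_T(s)$ by $q_T(s)=(Tm)^\theta$. Since $R(s)^{\phi(s)}=(Te^{-V(s)})^\theta$,

$$
\pi_T(s,v)=\frac1{1+(me^v)^\theta}.\tag{A.1}
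$$

The condition $\Pr(s\in\mathcal E_T)=1/T$ becomes $\Psi(m)=1$, where

$$
\Psi(m)=\int_0^\infty\frac{b(y/T)}{1+(my)^\theta}\,dy
$$

is strictly decreasing. We have $\Psi(1/3)\ge\frac12\int_0^3b(y/T)\,dy\to3/2$. So $m\ge1/3$ at all sites for large $T$, and

$$
\pi_T(s,v)\le(3e^{-v})^{\theta}.\tag{A.2}
$$

For compact $E$, put $a^+=\sum_k\max_Ew_k^\alpha$ and $a^-=\sum_k\min_Ew_k^\alpha$. Then $a^-\le1\le a^+\le K$, and both tend to one as $E$ shrinks to a point. On $E$, the process $R$ lies between $\sum_k(\min_Ew_k)S_k$ and $\sum_k(\max_Ew_k)S_k$. By stability, these bounds have the laws of $(a^-)^{1/\alpha}S_1$ and $(a^+)^{1/\alpha}S_1$. Because $\pi_T$ decreases in $v$,

$$
J_T(E,a^-)\le N_T(E)\le J_T(E,a^+),\tag{A.3}
$$

where

$$
J_T(E,a)=a\int_{-\infty}^\infty b(ae^{v-L})\,e^vP_v(E)\,dv,\qquad
P_v(E)=\Pr\{U(s)<\pi_T(s,v)\text{ for some }s\in E\},
$$

and $J_T(E,0)=0$. Since $b$ is a bounded density and $P_v$ decreases in $v$, the two ends of this integral satisfy

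$$
\text{contribution of }\{v<v_0\}\le Ce^{v_0},\qquad
\text{contribution of }\{v>L\}\le e^LP_L(E).\tag{A.4}
$$

### A.2 Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* Put $\mu=\int_0^Le^{-\varepsilon v}dv$. Then $\mu\le Le^{x_0}$, and $\mu\le1/\varepsilon$ if $\varepsilon>0$. Hence $\mu\to\infty$ and $\mu^\varepsilon\to1$, uniformly over the stated range of $\varepsilon$, as $\varepsilon_0\to0$ and $T\to\infty$. We may assume $\theta\ge3/4$.

For $a\in[1/2,2]$, set $T'=a\mu T$, so that $\log T'=L+O(\log L)$. Substitution gives

$$
a\mu\,\Psi(a\mu)=\int_0^\infty\frac{b(x/T')}{1+x^\theta}\,dx .
$$

The range $x<1$ contributes $O(1)$. The range $x>T'$ contributes at most $(T')^{-\varepsilon}=O(1)$. In between, the integrand is $x^{-\theta}\{1+O(x/T')+O(x^{-\theta})\}$, and both error terms integrate to $O(1)$. The main term is

$$
\int_0^{\log T'}e^{-\varepsilon v}dv=\mu\{1+O(L^{-1}\log L)\}.
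$$

All these estimates are uniform for fixed $x_0$. Thus $\Psi(a\mu)\to1/a$, and monotonicity of $\Psi$ gives $m/\mu\to1$. It follows that $m^\theta/\mu\to1$. By (A.1), $\pi_T(s,v)\sim e^{-v}e^{-\varepsilon v}/\mu$ uniformly in $v\ge0$. Finally, $e^{-\varepsilon v}/\mu=L^{-1}p_{L\varepsilon}(v/L)$. ∎

For $0\le\varepsilon(s)\le\varepsilon_0$, $0<v\le L$ and $T\ge T_0$, the proposition can be rewritten as

$$
1-\eta\le\frac{\pi_T(s,v)}{v^{-1}e^{-v}f_{v/L}(v\varepsilon(s))}\le1+\eta.\tag{A.5}
$$

The inequalities $y\le y/(1-e^{-y})\le y+1$ give

$$
xe^{-x}\le f_u(x)\le(x+u)e^{-x}\le2e^{-x/2}.\tag{A.6}
$$

In particular, $f_u(x)$ is jointly continuous on $[0,1]\times[0,\infty)$.

*Proof of Theorem 4.* Fix $\eta\in(0,1)$. Choose an initial piece $E=\gamma([0,t_1])$, with $t_1>0$, on which $\varepsilon\le\varepsilon_0$ and $a^-\ge1-\eta$. Put $\varepsilon_1=\varepsilon(\gamma(t_1))>0$.

For each $v\in[1/\varepsilon_1,L/2]$, the intermediate value theorem gives $s_v\in E$ with $\varepsilon(s_v)=1/v$. Since $U(s_v)$ is uniform, (A.5) and (A.6) yield

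$$
e^vP_v(E)\ge e^v\pi_T(s_v,v)\ge\frac{1-\eta}{ev}.
$$

On this range, $b(a^-e^{v-L})\to1$ uniformly. By (A.3), $N_T(E)\ge\{(1-\eta)^2e^{-1}+o(1)\}\log L$. Removing $\gamma(0)$ does not change $N_T$, because $\mathcal E_T$ is open. Let $\eta\to0$. ∎

### A.3 Gaussian estimates

The next lemma is a version of the standard local and double-sum estimates (Piterbarg, 1996; Dębicki, Hashorva and Liu, 2017). We include a proof because we need uniformity over profiles that are not equicontinuous.

**Lemma 7.** *Assume (G), and let $D_0\subset\mathcal S$ be compact.*

*(a) Let $v$ be large and $e^{-3v}\le\pi\le e^{-v/2}$. For compact $I,J\subset D_0$ of diameter at most $\sqrt d\,v^{-1/\beta}$, possibly equal,*

$$
\Pr\left(\min_IU<\pi,\ \min_JU<\pi\right)\le C\pi\exp\{-cv\operatorname{dist}(I,J)^\beta\}.
$$

*(b) Fix $n$ and $C_0$. If $\pi\to0$ and $v/\log(1/\pi)\to1$, then*

$$
\pi^{-1}\Pr\{U(s+v^{-1/\beta}h)<\pi\psi(h)\text{ for some }h\}-\mathbb E\sup_h\psi(h)e^{\xi(A(s)h)}\to0,
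$$

*uniformly in $s\in D_0$ and in functions $\psi:[-n,n]^d\to[0,C_0]$.*

*Proof.* Let $z$ be large. Consider a continuous centered Gaussian field $Y$ of unit variance, on a compact Euclidean set of bounded diameter, with

$$
z^2\operatorname{Var}\{Y(h)-Y(h')\}\le C\|h-h'\|^\beta .
$$

Fix a point $h_0$ and put $\varrho(h)=\operatorname{Cor}\{Y(h),Y(h_0)\}=1+O(z^{-2})$. The field

$$
\xi_z=z\{Y-\varrho Y(h_0)\}-z^2(1-\varrho)
$$

is independent of $Y(h_0)$. When $Y(h_0)=z-y/z$, we have $z(Y-z)=\xi_z-\varrho y$. So, for bounded $\ell$ and with $\varphi=\Phi'$,

$$
\Pr\{z(Y-z)>\ell\text{ somewhere}\}=\frac{\varphi(z)}z\,\mathbb E\int_{-\infty}^{F_z}e^{y-y^2/(2z^2)}dy,\qquad F_z=\sup\frac{\xi_z-\ell}{\varrho}.\tag{A.7}
$$

The field $\xi_z$ vanishes at $h_0$, has bounded mean, and has increment variances at most $C\|h-h'\|^\beta$. Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007) give $\Pr(\max\xi_z>y)\le Ce^{-cy^2}$ for $y\ge0$. Hence the variables $e^{F_z}$ are uniformly integrable when $\ell$ is uniformly bounded. Taking $\ell=0$ gives $\Pr(\max Y>z)\le C\bar\Phi(z)$.

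(a) Let $\bar\Phi(z)=\pi$, so that $z^2\asymp v$. By (G) and compactness, $\operatorname{Var}\{Z(s)-Z(t)\}\asymp\|s-t\|^\beta$ on $D_0$. On $I\times J$ we therefore have

$$
2\le\operatorname{Var}\{Z(s)+Z(t)\}\le4-c\operatorname{dist}(I,J)^\beta .
$$

Let $Y$ be the standardized sum $Z(s)+Z(t)$, with coordinates rescaled by $v^{1/\beta}$. The event in (a) implies $\max Y>z_*$, where

$$
z_*^2=z^2\{1+c\operatorname{dist}(I,J)^\beta/4\}\le2z^2.
$$

The preceding bound applies at level $z_*$. Since $\bar\Phi(z_*)\le\bar\Phi(z)e^{-(z_*^2-z^2)/2}$, part (a) follows.

(b) It suffices to consider sequences along which $s\to s_0$. Take $Y(h)=Z(s+v^{-1/\beta}h)$, $h_0=0$ and $\bar\Phi(z)=\pi$, so that $z^2\sim2v$. By (G), the mean and covariance of $\xi_z$ converge to those of $\xi(A(s_0)\,\cdot)$. The increment bound gives tightness, so we may couple the fields to converge uniformly almost surely.

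Suppose first that $\psi\ge\eta>0$. The event has the form (A.7) with

$$
\ell=z\{\bar\Phi^{-1}(\pi\psi)-z\}=-\log\psi+o(1),
$$

uniformly. Therefore $F_z-\sup_h\{\xi(A(s_0)h)+\log\psi(h)\}\to0$ almost surely, uniformly in $\psi$. Uniform integrability proves the claim in this case.

For general $\psi$, replace it by $\max(\psi,\eta)$. By a union bound and the case $\psi\equiv\eta$, this changes both terms by $O(\eta)+o(1)$. Let $\eta\to0$. ∎

We record two consequences. Covering $D_0$ by $O(v^{d/\beta})$ small sets gives, for all $\pi>0$,

$$
\Pr\left(\min_{D_0}U<\pi\right)\le C\pi\{1+\log_+(1/\pi)\}^{d/\beta}.\tag{A.8}
$$

Next, let $E,E'$ be disjoint compact subsets of $\{\phi\ge\alpha\}$. For large $v$, (A.2) and Lemma 7(a) show that $U<\pi_T(\cdot,v)$ occurs on both sets with probability at most $Cv^{2d/\beta}e^{-(1+c)v}$. Bounding $R$ on $E\cup E'$ and integrating as in (A.3), we obtain

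$$
T\Pr(\mathcal E_T\text{ meets both }E\text{ and }E')=O(1).\tag{A.9}
$$

### A.4 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Apply (A.3) to $E=\{s_T,t_T\}$, for which $a^\pm\to1$. Since $m\to\infty$ at both sites, the range $v<0$ contributes $o(1)$ by dominated convergence. The range $v>L$ contributes $O(1/L)$, by (A.4) and Proposition 1.

For $v=uL$ with $0<u<1$, Proposition 1 and a union bound show that $Le^vP_v(E)$ is uniformly bounded. For fixed $u$, apply Lemma 7(b) with $\pi=e^{-v}/L$ and a profile supported on two points. This gives

$$
Le^vP_v(E)\to\mathbb E\max\left\{p_x(u),\ p_{x'}(u)e^{\sqrt{2u\Delta}Z_0-u\Delta}\right\}.
$$

Integrate over $u$. The result follows from $\chi_T=2-N_T(E)$, because the two entries of the maximum have integrated expectation one. ∎

*Proof of Proposition 3.* (a) By (A.2) and (A.8), $e^vP_v(D)\le Cv^{d/\beta}e^{-cv}$ for large $v$. Now use (A.3) and (A.4).

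(b) We have

$$
\frac{\Pr\{R(s)\ge1\}}{1+q_T(s)}\le\frac1T\le\frac{\mathbb ER(s)^{\phi(s)}}{q_T(s)},
$$

so $q_T\asymp T$ uniformly on $D$. An exceedance therefore implies

$$
\min_DU<CT^{-1}\Big(1+\sum_kS_k\Big)^{\max_D\phi}.
$$

The random factor has finite mean, and (A.8) gives the upper bound.

For the lower bound, all $S_k$ exceed $K^{1/\alpha}$ with positive probability. On this event $R\ge1$ everywhere, so $\min_DU<c/T$ suffices for an exceedance. Place a grid of mesh $nL^{-1/\beta}$ in a cube inside $D$, and apply Bonferroni's inequality. By Lemma 7(a), the sum over pairs is at most half the sum over points when the constant $n$ is large. The grid has order $L^{d/\beta}$ points. ∎

### A.5 Proof of Theorem 5

**The constants.** For continuous $\psi\ge0$, write

$$
\mathcal H_n(\psi)=\mathbb E\max_{h\in[0,n]^d}\psi(h_1)e^{\xi(h)},\qquad \|\psi\|_*=\sum_{j\ge0}\max_{[j,j+1]}|\psi| .
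$$

Under the probability measure with density $e^{\xi(a)}$, the field $\xi(a+\cdot)-\xi(a)$ has the law of $\xi$. Hence the expectation of a weighted supremum of $e^\xi$ is unchanged when the weight is translated (Kabluchko, Schlather and de Haan, 2009).

Suppose that $\|\psi\|_*<\infty$. The expected supremum of $\psi(h_1)e^{\xi(h)}$ over $[0,\infty)\times[0,n]^{d-1}$ is at most $Cn^{d-1}\|\psi\|_*$. It is subadditive and translation invariant in the base cube, so it converges after division by $n^{d-1}$. The part $h_1>n$ contributes $o(n^{d-1})$. Thus $n^{1-d}\mathcal H_n(\psi)$ converges. Restricting to one value of $h_1$ shows that the limit is at least $H_{d-1}\max\psi$.

The maps $\psi\mapsto n^{1-d}\mathcal H_n(\psi)$ are uniformly Lipschitz for $\|\cdot\|_*$. By (A.6), $f_u(\lambda\,\cdot)$ is continuous in $(u,\lambda)$ for this norm. The limit defining $\mathcal K$ for $\beta=1$ therefore exists, locally uniformly on $[0,1]\times(0,\infty)$, and is positive and continuous. For $\beta\ne1$, positivity and continuity follow directly from (A.6).

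**Local coordinates.** Fix $s_0\in\Gamma$ and put $\lambda_0=\lambda(s_0)$. Choose an orthogonal matrix $O$ whose first row is $A(s_0)^{-\mathsf T}\nabla\varepsilon(s_0)/\lambda_0$. Define

$$
t_1=\varepsilon(s)/\lambda_0,\qquad t_i=\{OA(s_0)(s-s_0)\}_i\quad(i\ge2).
$$

This is a $C^1$ chart near $s_0$, with derivative $OA(s_0)$ there. In this chart, $\varepsilon=\lambda_0t_1$, and (G) holds with a matrix $\tilde A(t)$ equal to the identity at $t=0$. The density of $\sigma$ on $\{t_1=0\}$ is continuous and equals one at $0$. We work in a relatively compact part of the chart on which $|\varepsilon|\le1$.

A *patch* is a set $Q=[0,t^*]\times B$, where $t^*>0$ and the base $B$ is a closed cube in $\mathbb R^{d-1}$ of volume $|B|>0$. When $d=1$, we set $|B|=1$. For $u\in[0,1]$ and $\pi\in[e^{-v}/(2v),\,2e^{-v}/v]$, let

$$
G(E)=\Pr\{U(t)<\pi f_u(v\varepsilon(t))\text{ for some }t\in E\}.
$$

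**Lemma 8.** *Given $\eta>0$, there is a neighborhood of $s_0$ in which every patch $Q$ satisfies*

$$
G(Q\cap\{\varepsilon\ge\delta\})\le C|B|\pi v^\kappa e^{-v\delta/2}\qquad(\delta\ge0),\tag{A.10}
$$

$$
\left|\frac{G(Q)}{|B|\pi v^\kappa}-\mathcal K(u,\lambda_0)\right|\le\eta,\tag{A.11}
$$

*for all $v\ge v_0(Q,\eta)$, uniformly in $u$ and $\pi$. The constant $C$ does not depend on $Q$ or $\eta$.*

*Proof.* Put $\tau=\lambda_0v^{1-1/\beta}$ and $\Lambda=v^{\max(1/\beta-1,\,0)}$. Then $v^\kappa=v^{(d-1)/\beta}\Lambda$ and $1+1/\tau\le C\Lambda$. Call a cube of side $v^{-1/\beta}$ a *cell*. Across one cell, $v\varepsilon$ increases by $\tau$.

Tile $Q\cap\{\varepsilon\ge\delta\}$ by layers of cells, numbered $j=0,1,\dots$ from $\varepsilon=\delta$. Each layer has at most $2|B|v^{(d-1)/\beta}$ cells. By (A.6), the threshold in layer $j$ is at most $2\pi e^{-v\delta/2-\tau j/2}$. This bound lies in the range allowed by Lemma 7(a). Applying that lemma with $I=J$ and summing proves (A.10).

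For (A.11), fix $M>0$ and an integer $n>M/\lambda_0$. Starting at $t_1=0$, group the cells into cubic *blocks* with $n$ cells per side. The blocks form columns in the $t_1$ direction. We use the columns whose bases lie in $B$ for a lower bound, and those whose bases meet $B$ for an upper bound. Either way there are

$$
\{1+o(1)\}\,|B|\,v^{(d-1)/\beta}n^{1-d}
$$

columns. In each column, keep the blocks numbered $0\le i\le M/(\tau n)$. For large $v$ they lie below $t_1=t^*$. We now express all probabilities in units of $|B|\pi v^\kappa$.

*Discarded blocks.* These lie in $\{v\varepsilon\ge M\}$. By (A.10), they contribute at most $Ce^{-M/2}$.

*Pairs of blocks.* Apply Lemma 7(a) to each pair of cells in different kept blocks, using the larger of their two threshold bounds. Before normalization, the sum of the joint probabilities is at most

$$
C\pi\sum_Ie^{-\tau j(I)/2}\,e^{-c\,l(I)^\beta}.
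$$

Here $j(I)$ is the layer of the cell $I$, and $l(I)$ is its distance, in cell widths, from the nearest other kept block. Such a block lies beyond a side face of the column, or beyond a face between two kept blocks of the column.

The side faces, which are absent when $d=1$, contribute at most $Cn^{d-2}\Lambda$ per column to the sum. There are at most $M/(\tau n)$ faces of the second kind per column, and each contributes at most $Cn^{d-1}$. The normalized Bonferroni error is thus at most $C(1+M)/n$.

*Single blocks.* Apply Lemma 7(b) at the lowest corner of block $i$. Its probability differs from $\pi\mathcal H_n\{f_u(\tau in+\tau\,\cdot)\}$ by at most $\pi\{\omega+o(1)\}$, where

$$
\omega=2\sup_t\ \mathbb E\max_{h\in[0,n]^d}\big|e^{\xi(\tilde A(t)h)}-e^{\xi(h)}\big|
$$

and $t$ ranges over the neighborhood. For fixed $n$, $\omega\to0$ as the neighborhood shrinks. After normalization, these errors total at most $C(1+M)\omega+o(1)$. Up to a factor $1+o(1)$, the normalized main term is

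$$
\frac{n^{1-d}}{\Lambda}\sum_{0\le i\le M/(\tau n)}\mathcal H_n\{f_u(\tau in+\tau\,\cdot)\}.
$$

Its limit, which is uniform in $u$, depends on $\beta$.

- If $\beta<1$, then $\tau\to0$ and $\Lambda=\lambda_0/\tau$. Uniform continuity of $f$ makes this a Riemann sum, with limit $n^{-d}\mathcal H_n(1)\,\lambda_0^{-1}\int_0^Mf_u$.
- If $\beta=1$, then $\tau=\lambda_0$ and only $i=0$ occurs. The term equals $n^{1-d}\mathcal H_n\{f_u(\lambda_0\,\cdot)\}$.
- If $\beta>1$, then $\tau\to\infty$ and again only $i=0$ occurs. By (A.6), the profile concentrates at $h_1=0$. Continuity of $\xi$ and dominated convergence give the limit $(\max f_u)\,n^{1-d}\,\mathbb E\max_{\{0\}\times[0,n]^{d-1}}e^\xi$.

Choose $M$ large, then $n$ large, and then the neighborhood small. This proves (A.11). ∎

*Proof of Theorem 5.* Fix a small $\eta>0$. Shrink the neighborhood in Lemma 8 so that $\varepsilon\le\varepsilon_0$ and $|a^\pm-1|\le\eta$ there. For a patch $Q$ in it, (A.5) and (A.11) give

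$$
e^vP_v(Q)=|B|\,v^{\kappa-1}\{\mathcal K(v/L,\lambda_0)+O(\eta)\},\qquad v_0\le v\le L.\tag{A.12}
$$

Here $v_0$ does not depend on $T$, and the implied constant does not depend on $Q$ or $\eta$.

Insert this in (A.3). By (A.4), the ranges $v<v_0$ and $v>L$ contribute $O(1+L^{\kappa-1})$. Replacing $b(ae^{v-L})=1+O(e^{v-L})$ by one causes an error of the same order. These errors are $o(r_T)$. Moreover,

$$
\int_{v_0}^Lv^{\kappa-1}\mathcal K(v/L,\lambda_0)\,dv=L^\kappa\int_{v_0/L}^1u^{\kappa-1}\mathcal K(u,\lambda_0)\,du\sim r_T\,\mathcal C(\lambda_0).
$$

When $\kappa=0$, the last step uses continuity of $\mathcal K$ at $u=0$.

The density of $\mathcal M$ in the chart is continuous and equals $\mathcal C(\lambda_0)>0$ at the origin. Consequently, for every $\eta>0$, each point of $\Gamma$ has a neighborhood in which all patches satisfy

$$
(1-\eta)\mathcal M(Q)\le\liminf\frac{N_T(Q)}{r_T}\le\limsup\frac{N_T(Q)}{r_T}\le(1+\eta)\mathcal M(Q).
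$$

Call such patches *admissible*.

By compactness and outer regularity, $\Gamma\cap D$ is covered by the relative interiors of the bases of finitely many admissible patches, of total measure at most $\mathcal M(D)+\eta$. The part of $D^+$ outside these patches lies in a compact subset of $\{\phi>\alpha\}$. It contributes $O(1)$ by Proposition 3(a). A union bound, followed by $\eta\to0$, gives

$$
\limsup N_T(D^+)/r_T\le\mathcal M(D).\tag{A.13}
$$

This bound holds for every compact $D\subset\mathcal S$.

For the reverse inequality, recall that $\mathcal M(\partial D)=0$. By inner regularity, there are finitely many admissible patches with disjoint bases in the interior of $D$ and total measure at least $\mathcal M(D)-\eta$. Reduce their heights until the patches are disjoint and contained in $D$.

Since $\mathcal E_T$ is open, it meets $D^+$ whenever it meets one of these patches. Bonferroni's inequality and (A.9) give

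$$
N_T(D^+)\ge\sum_QN_T(Q)-O(1).
$$

Divide by $r_T$, let $T\to\infty$, and then let $\eta\to0$. ∎

### A.6 Proof of Corollary 6

(a) Fix $\delta>0$. Cover $D\cap\{\phi\ge\alpha\}$ by finitely many compact subsets of diameter less than $\delta/3$. An exceedance set of diameter greater than $\delta$ meets two disjoint members of this cover. By (A.9), this has conditional probability $O(1/r_T)$.

For a closed set $F$, apply (A.13) to $D\cap F$. Together with Theorem 5, this bounds the limit superior of the conditional probability of $\{s_T\in F\}$ by $\mathcal M(F\cap D)/\mathcal M(D)$. The portmanteau theorem gives the limit law.

For (b) and (c), note that $\varepsilon\asymp\operatorname{dist}(\cdot,\Gamma)$ on $D^+$, by (T). Up to a contribution $O(1)$ to $N_T$, we may again work on finitely many small patches $Q$. By (A.5) and (A.10),

$$
e^vP_v(Q\cap\{\varepsilon\ge\delta\})\le Cv^{\kappa-1}e^{-v\delta/2},\qquad v_0\le v\le L.\tag{A.14}
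$$

(b) Take $\delta=x/L$ and integrate, using (A.3) and (A.4). This gives

$$
N_T(Q\cap\{L\varepsilon\ge x\})\le Cx^{-\kappa}L^\kappa+o(L^\kappa).
$$

Divide by $N_T(D^+)\asymp L^\kappa$, let $T\to\infty$, and then let $x\to\infty$.

(c) Here $\Gamma\cap D$ is finite, and we use one patch at each of its points. Fix $\zeta\in(0,1)$. For $Q\cap\{\varepsilon\ge L^{-\zeta}\}$, the range $v>L^\zeta$ contributes $O(1)$, by (A.14) and (A.4). Applying (A.12) to the remaining range gives

$$
N_T(Q\cap\{\varepsilon\ge L^{-\zeta}\})\le\{\zeta\,\mathcal C(\lambda_0)+O(\eta)\}\log L+O(1).
$$

Now consider $Q\cap\{\varepsilon\le L^{-\zeta}\}$ and $v_0\le v\le L^\zeta$. Since $\beta\ge1$, this set is covered by a bounded number of cells. On it, (A.6) gives $f_{v/L}(v\varepsilon)\le2vL^{-\zeta}$. By (A.5) and Lemma 7(a), $e^vP_v\le C(L^{-\zeta}+e^{-2v})$, and this integrates to $O(1)$ over the range. Applying (A.12) to $L^\zeta\le v\le L$ gives

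$$
N_T(Q\cap\{\varepsilon\le L^{-\zeta}\})\le\{(1-\zeta)\,\mathcal C(\lambda_0)+O(\eta)\}\log L+O(1).
$$

Sum over the patches, divide by $N_T(D^+)$, let $T\to\infty$, and then let $\eta\to0$. The conditional probabilities of $\{\varepsilon(s_T)\ge L^{-\zeta}\}$ and of its complement have limits superior at most $\zeta$ and $1-\zeta$. They sum to one, so the first converges to $\zeta$. ∎
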